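\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\OCP}{OCP}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbf C}
\newcommand{\ee}{\mathbf e}
\newcommand{\dd}{\,\mathrm d}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}},leftmargin=*}

\begin{document}

\title[Pure equilibria of nonsmooth mean field games]{Pure equilibria of nonsmooth minimal-time mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

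\begin{abstract}
In this paper, we ask when a first-order mean field game with nonsmooth dynamics has a pure equilibrium, that is, one in which the trajectory of an agent is determined by their initial position. We work with minimal-time games and absolutely continuous initial distributions. Let $\omega$ be a concave modulus of continuity for the spatial gradient of the maximal speed. In dimension $d\ge3$ and without state constraints, all such games have a pure equilibrium if and only if $\int_0^1(r\omega(r))^{-1/2}\dd r=+\infty$. When this integral is finite, and in particular for $\CC^{1,\alpha}$ speeds with $\alpha<1$, there is a game in which almost every agent has to toss a fair coin. If $d\ge3$ and a smooth wall is allowed, such a game exists as soon as $\omega(r)/r\to+\infty$ as $r\to0$. In the plane, on the contrary, pure equilibria exist for Lipschitz speeds and $\CC^{1,1}$ walls. We also prove that, for $d\ge3$, the same integral condition is necessary and sufficient for the Brenier--McCann theorem to hold for all uniformly elliptic $\CC^{1,\omega}$ Riemannian metrics on $\R^d$.
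\end{abstract}

\keywords{Mean field games, minimal time, pure equilibria, state constraints, branching geodesics, Monge problem.}
\subjclass[2020]{49N80, 49Q22, 49N60, 91A16, 53C22}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}. They describe a continuum of rational agents, each of whom reacts to the distribution of the others. In first-order MFGs, every agent solves a deterministic optimal control problem. When the data are smooth and there are no state constraints, the value function of this problem is semiconcave, almost every agent has a single optimal trajectory, and the population is transported by a flow \cite{Card}. This theory usually requires $\CC^{1,1}$ regularity in space, also in recent works allowing rough dependence on time \cite{CCS}.

When that picture is not available, an equilibrium is defined as a probability measure on trajectories. This Lagrangian formulation was used by Cannarsa and Capuani \cite{CC} for games with state constraints, and by Mazanti and Santambrogio \cite{MS} for a model of crowd motion in which agents minimize their exit time under a speed limit depending on the crowd. It gives existence under mild assumptions, but in \emph{mixed} strategies: an agent may draw their trajectory at random. One would like to know whether this randomization is only a convenience of the proof, or whether a deterministic game with a diffuse population can really require it.

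For the model of \cite{MS} without walls, semiconcavity was obtained in \cite{MS,DM} for speeds of class $\CC^{1,1}$ in space. Sadeghi Arjmand and Mazanti \cite{SM} showed that much survives without semiconcavity. For Lipschitz speeds, and in the presence of walls, optimal trajectories follow a continuous feedback given by a normalized gradient of the value function, and equilibria solve the MFG system. A continuous feedback need not generate a flow, however, and so their results do not decide whether pure equilibria exist.

The main contribution of this paper is to determine how much regularity is needed for that. Let the initial distribution be absolutely continuous, and let the spatial gradient of the speed have a concave modulus of continuity $\omega$. Theorem~\ref{thm:threshold} states that, in dimension $d\ge3$ and without walls, all such games have a pure equilibrium exactly when
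\begin{equation}\label{eq:osgood}
\int_0^1\frac{\mathrm dr}{\sqrt{r\,\omega(r)}}=+\infty .
\end{equation}
If $\omega(r)=r\lvert\log r\rvert^p$ near $0$, this means $p\le2$. When \eqref{eq:osgood} fails, we construct a game with a smooth initial density and a smooth, positive semidefinite, arbitrarily weak pairwise congestion such that, in every equilibrium, almost every agent chooses between two exit points with probability $\frac12$ each. State constraints change the answer: by Theorem~\ref{thm:wall}, with a smooth wall and $d\ge3$, the same happens for every modulus weaker than the Lipschitz one. The dimension changes it too: by Theorem~\ref{thm:plane}, in the plane and under the assumptions of \cite{SM}, every equilibrium can be replaced by a pure one with the same distribution of agents at all times. We do not treat $\CC^{1,1}$ speeds with walls in dimension $d\ge3$.

Our construction also applies to optimal transport. McCann \cite{McC} extended Brenier's theorem \cite{Bre} on the existence of optimal maps to smooth Riemannian manifolds, and later extensions rely on lower curvature bounds or on non-branching assumptions (see, e.g., \cite{Ber,CH}). Theorem~\ref{thm:monge} shows that, for $d\ge3$, the result holds for all uniformly elliptic $\CC^{1,\omega}$ metrics on $\R^d$ if and only if \eqref{eq:osgood} is satisfied. It can fail between the uniform measures on two boxes, for a conformally flat metric which is $\CC^{1,\alpha}$ for all $\alpha<1$. We are not aware of earlier counterexamples of either kind.

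Geodesics of $\CC^{1,\alpha}$ metrics have been known to branch since Hartman and Wintner \cite{HW}. Branching is not enough for our purposes, since agents who merge before a fork can be shared among its branches according to where they came from. One needs almost every trajectory to branch while its starting point can still be recovered afterwards. We achieve this through a dyadic cascade in the spirit of the examples of Aizenman \cite{Aiz} and Depauw \cite{Dep} for transport equations, realized here by minimizing geodesics. The example with a wall uses instead fast approximation, as in \cite{AK}. The sufficiency of \eqref{eq:osgood} rests on a known Osgood argument for second-order equations, used for instance in \cite{CISS} for the Vlasov--Poisson system. The planar result is based on monotone rearrangement, and is related to the existence of optimal maps around a planar convex obstacle \cite{CJ}. Finally, abstract nonatomic games have pure equilibria when there are finitely many actions \cite{Sch}, but not always when there is a continuum of them \cite{RSY}. In that setting, payoffs may be tailored to each player, whereas our agents differ only in their initial position.

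The paper is organized as follows. Section~\ref{sec:notation} describes the model, and Section~\ref{sec:prelim} collects what we use from \cite{SM}. Section~\ref{sec:ocp} contains the main work, which concerns the optimal control problem. The results on equilibria are deduced in Section~\ref{sec:mfg}, and the one on optimal transport in Section~\ref{sec:monge}.

\section{Notations and definitions}\label{sec:notation}

\subsection{General notations}

Throughout the paper, $d\ge2$, $(\ee_i)$ is the canonical basis, and $B_r$ is the open ball of radius $r$ centered at the origin. The set $\mathcal P(X)$ of Borel probability measures on $X$ carries the topology of weak convergence. We write $\CC(\bar\Omega)$ for the space of continuous curves $\R_+\to\bar\Omega$. Given $Q\in\mathcal P(\CC(\bar\Omega))$, $m^Q_t$ is the law of $\gamma(t)$ under $Q$, and $Q_x$ is the conditional law of $\gamma$ given $\gamma(0)=x$.

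A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:\R_+\to\R_+$ vanishing exactly at $0$. The space $\CC^{1,\omega}$ consists of the $\CC^1$ functions on $\R^d$ with
\[
\|f\|_{1,\omega}=\sup|f|+\sup|\nabla f|+\sup_{x\ne x'}\frac{|\nabla f(x)-\nabla f(x')|}{\omega(|x-x'|)}<+\infty .
\]
Concavity and monotonicity give $\min(\rho,h)\le\rho\,\omega(h)/\omega(\rho)$. Hence, for smooth $f$ and $A,\rho>0$,
\begin{equation}\label{eq:interp}
|\nabla f|\le A\rho\ \text{ and }\ |\nabla^2f|\le A
\quad\Longrightarrow\quad
|\nabla f(x)-\nabla f(x')|\le\frac{2A\rho}{\omega(\rho)}\,\omega(|x-x'|).
\end{equation}

\subsection{The minimal-time optimal control problem}

Let $\Omega\subset\R^d$ be open, $\Gamma\subset\bar\Omega$ be closed, and $k:\R_+\times\bar\Omega\to(0,+\infty)$. The set $\Gamma$ is the target, and $\partial\Omega\setminus\Gamma$ is the wall. In particular, there are no state constraints when $\Gamma=\partial\Omega$. The problem $\OCP(k)$ is the following.

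\begin{definition}
\begin{enumerate}
\item A Lipschitz curve $\gamma$ in $\bar\Omega$, defined on an interval, is \emph{admissible} if $|\dot\gamma(t)|\le k(t,\gamma(t))$ for a.e.\ $t$.
\item The \emph{value function} $\varphi(t,x)$ is the least time needed to reach $\Gamma$ by an admissible curve leaving $x$ at time $t$. We set $a(t,x)=t+\varphi(t,x)$.
\item An \emph{optimal trajectory} from $x$ is an admissible $\gamma\in\CC(\bar\Omega)$ with $\gamma(0)=x$ which reaches $\Gamma$ at time $\varphi(0,x)$ and is constant afterwards. We call $\varphi(0,x)$ its \emph{exit time}, and its final position its \emph{exit point}.
\item A measure $Q\in\mathcal P(\CC(\bar\Omega))$ is \emph{optimal} if it is concentrated on optimal trajectories.
\end{enumerate}
\end{definition}

\subsection{The mean field game and its pure equilibria}

In the game $\MFG(K)$, the speed limit is given by a function $K:\mathcal P(\bar\Omega)\times\bar\Omega\to(0,+\infty)$.

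\begin{definition}
Let $Q\in\mathcal P(\CC(\bar\Omega))$ and $m_0=m^Q_0$.
\begin{enumerate}
\item $Q$ is an \emph{equilibrium} of $\MFG(K)$ with initial condition $m_0$ if it is optimal for $\OCP(k)$, where $k(t,x)=K(m^Q_t,x)$.
\item $Q$ is \emph{pure} if $Q_x$ is a Dirac mass for $m_0$-a.e.\ $x$.
\item An optimal measure $Q$ is \emph{evenly split} if, for $m_0$-a.e.\ $x$, the law of the exit point under $Q_x$ is uniform on two distinct points.
\end{enumerate}
\end{definition}

\subsection{Hypotheses}

The first three hypotheses are those of \cite{SM}.
\begin{itemize}[leftmargin=1.5cm]
\item[(H1)] $\Omega$ is nonempty, open, bounded, and connected, with $\CC^{1,1}$ boundary, and $\Gamma\subset\bar\Omega$ is nonempty and closed.
\item[(H2)] $k$ is continuous, takes values in some $[K_{\min},K_{\max}]\subset(0,+\infty)$, and is Lipschitz continuous in $x$, uniformly in its first variable.
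\item[(H3)] $K$ has the properties required of $k$ in (H2).
\end{itemize}
Additional regularity is measured by a modulus $\omega$.
\begin{itemize}[leftmargin=1.5cm]
\item[(H4$_\omega$)] The functions $k(t,\cdot)$, $t\ge0$, extend to a bounded family in $\CC^{1,\omega}$.
\item[(H5$_\omega$)] The functions $K(\mu,\cdot)$, $\mu\in\mathcal P(\bar\Omega)$, extend to a bounded family in $\CC^{1,\omega}$.
\end{itemize}
If $k(t,x)=K(m_t^Q,x)$, then (H3) implies (H2), and (H5$_\omega$) implies (H4$_\omega$).

\section{Preliminary results}\label{sec:prelim}

Under (H1) and (H3), equilibria exist for every initial condition \cite[Proposition~3.6]{SM}. We also need the following facts from that paper.

\begin{proposition}\label{prop:known}
Let $\OCP(k)$ satisfy \textup{(H1)} and \textup{(H2)}. There are positive constants $T,M,\kappa,\Lambda$ with the following properties.
\begin{enumerate}
\item $\varphi$ is bounded by $T$ and is $M$-Lipschitz. The function $a$ is nondecreasing along admissible curves, and constant along an optimal trajectory up to its exit time.
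\item $a(t+h,x)\ge a(t,x)+\kappa h$ for all $t,h\ge0$ and $x\in\bar\Omega$.
\item An optimal trajectory with exit time $s>0$ satisfies $\dot\gamma=k(t,\gamma)w$ on $[0,s]$, where its \emph{direction} $w:[0,s]\to\mathbb S^{d-1}$ is $\Lambda$-Lipschitz. If $k$ is $\CC^1$ in $x$, then, for a.e.\ $t\in[0,s]$ such that $\gamma(t)\in\Omega$,
\begin{equation}\label{eq:pmp}
\dot w=-\nabla k(t,\gamma)+\big(w\cdot\nabla k(t,\gamma)\big)w .
\end{equation}
\item For $0<t<s$, one has $w(t)=-\widehat{\nabla\varphi}(t,\gamma(t))$, where the normalized gradient $\widehat{\nabla\varphi}$ does not depend on $\gamma$ and is continuous on its domain.
\end{enumerate}
\end{proposition}

Items (a) and (b) are in \cite[Propositions~3.1, 3.3, and~3.5]{SM}, and (d) is in \cite[Corollaries~4.26 and~4.28]{SM}. Item (c) follows from \cite[Proposition~4.5 and Theorem~4.8]{SM}. The differential inclusion given there reduces to \eqref{eq:pmp}, the classical form of Pontryagin Maximum Principle, at interior points when $k$ is $\CC^1$ in $x$.

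We complete (d) at the initial time.

\begin{lemma}\label{lem:initial}
Let $\OCP(k)$ satisfy \textup{(H1)} and \textup{(H2)}. Suppose that $\varphi(0,\cdot)$ is differentiable at $x\in\Omega\setminus\Gamma$, with gradient $p$. Then $p\neq0$, and every optimal trajectory from $x$ has $w(0)=-p/|p|$.
\end{lemma}

\begin{proof}
Let $\gamma$ be optimal from $x$. By Proposition~\ref{prop:known}(a) and (b), $a(0,\gamma(h))\le a(0,x)-\kappa h$ for small $h>0$, so $p\ne0$. Let $|e|<1$. For small $h$, the segment from $\gamma(h)-hk(0,x)e$ to $\gamma(h)$, traveled at constant speed during $[0,h]$, is admissible. Hence
\[
a\big(0,\gamma(h)-hk(0,x)e\big)\le a(h,\gamma(h))=a(0,x).
\]
Letting $h\to0$ gives $p\cdot w(0)\le p\cdot e$. Since $e$ is arbitrary, $p\cdot w(0)\le-|p|$.
\end{proof}

Condition \eqref{eq:osgood} enters through the next lemma (compare with \cite{CISS}).

\begin{lemma}\label{lem:osgood}
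Let $\omega$ satisfy \eqref{eq:osgood}. Let $X,Y\ge0$ be Lipschitz functions on a bounded interval $[0,s]$ with $X(0)=Y(0)=0$ and, for some $C>0$,
\[
\dot X\le C(X+Y),\qquad \dot Y\le C(Y+\omega(X))\qquad\text{a.e.}
\]
Then $X$ vanishes identically.
\end{lemma}

\begin{proof}
Gr\"onwall's inequality gives $X(t)\le A\int_0^tY$ and $Y(t)\le A\int_0^t\omega(X)$ for some $A>0$. Thus $X\le R$, where $\ddot R=A^2\omega(X)$ and $R(0)=\dot R(0)=0$. Multiplying $\ddot R\le A^2\omega(R)$ by $\dot R\ge0$ and integrating, we get $\dot R\le A\sqrt{2R\,\omega(R)}$. By \eqref{eq:osgood} and Osgood's lemma, $R=0$.
\end{proof}

\section{Further properties of the optimal control problem}\label{sec:ocp}

\subsection{Uniqueness of optimal trajectories}

Without walls, the previous two lemmas leave no choice to almost every agent.

\begin{proposition}\label{prop:unique}
Let $\OCP(k)$ satisfy \textup{(H1)}, \textup{(H2)}, and \textup{(H4$_\omega$)}, with $\Gamma=\partial\Omega$ and $\omega$ satisfying \eqref{eq:osgood}. Then there is a single optimal trajectory from almost every $x\in\Omega$.
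\end{proposition}

\begin{proof}
By Rademacher's theorem and Lemma~\ref{lem:initial}, for a.e.\ $x$, any two optimal trajectories $\gamma,\tilde\gamma$ from $x$ have the same initial direction. They stay in $\Omega$ until their common exit time. By Proposition~\ref{prop:known}(c), Lemma~\ref{lem:osgood} applies to $X=|\gamma-\tilde\gamma|$ and $Y=|w-\tilde w|$.
\end{proof}

\subsection{Rearrangement of optimal trajectories in the plane}

In dimension two, we use order instead of uniqueness. Nearby agents with the same exit time and almost the same direction walk side by side, so they can be ranked from left to right.

\begin{lemma}\label{lem:cone}
Let $d=2$ and let $\OCP(k)$ satisfy \textup{(H1)} and \textup{(H2)}. There is $\delta>0$ with the following property. Let $\gamma,\tilde\gamma$ be optimal trajectories with the same exit time $s$, let $t\in[0,s)$, and set $\Delta=\tilde\gamma(t)-\gamma(t)$. If $|\Delta|\le\delta(s-t)$ and both directions at time $t$ are within $\delta$ of a unit vector $e$, then $|\Delta\cdot e^\perp|\ge\delta|\Delta\cdot e|$.
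\end{lemma}

\begin{proof}
Take $\delta\le K_{\min}$ and suppose that the conclusion fails. Up to exchanging the curves, $l=\Delta\cdot e$ is positive and $|\Delta-le|<\delta l$. The curve $\gamma$ covers the length $l$ during some interval $[t,t+h]$, with
\[
l/K_{\max}\le h\le l/K_{\min}\le\delta(s-t)/K_{\min}\le s-t .
\]
By Proposition~\ref{prop:known}(c), $|\gamma(t+h)-\tilde\gamma(t)|\le(2\delta+\Lambda h)l$. Items (a) and (b) then give
\[
s=a(t,\tilde\gamma(t))\le a(t,\gamma(t+h))+M(2\delta+\Lambda h)l
\le s-\frac{\kappa l}{K_{\max}}+M\delta\Big(2+\frac{\Lambda T}{K_{\min}}\Big)l ,
\]
which is impossible if $\delta$ is small enough.
\end{proof}

\begin{proposition}\label{prop:plane}
Let $d=2$ and let $\OCP(k)$ satisfy \textup{(H1)} and \textup{(H2)}. If $Q$ is optimal and $m_0=m_0^Q$ is absolutely continuous, there is a pure optimal measure $\hat Q$ such that $m^{\hat Q}_t=m^Q_t$ for all $t\ge0$.
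\end{proposition}

\begin{proof}
Agents starting in $\Gamma$ do not move, so we may assume $m_0(\Gamma)=0$. Set $S=\varphi(0,\cdot)$, and let $Q^s$ and $m_0^s$ be the conditional laws of $\gamma$ and $\gamma(0)$ given $S(\gamma(0))=s$. By Lemma~\ref{lem:initial}, $\nabla S\ne0$ holds $m_0$-a.e. The coarea formula then shows that, for $S_\#m_0$-a.e.\ $s$, the measure $m_0^s$ is absolutely continuous with respect to $\mathcal H^1$. In particular, it has no atoms.

\medskip\noindent\emph{Step 1: Cells.}
Fix $\theta\in(0,\frac12)$ with $\theta(1+\Lambda T)\le\delta$ and $4\theta(1+K_{\max})\le\delta$. For an exit time $s$ and $n\ge0$, set $t_n=s(1-(1-\theta)^n)$. Partition $\R^2$ into half-open grid squares of side $\theta(s-t_n)$, and $\mathbb S^1$ into finitely many arcs of diameter at most $\theta$. A \emph{cell} is the product of a square and an arc. By Proposition~\ref{prop:known}(d) if $n\ge1$, and by Lemma~\ref{lem:initial} if $n=0$, the cell containing $(\gamma(t_n),w(t_n))$ is $Q$-almost surely a Borel function $J_n(s,\gamma(t_n))$.

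Fix $n$, $s$, and a cell $j$ of positive $Q^s$-probability. Choose $e$ in its arc and write $y(x)=x\cdot e^\perp$. Let $\mathcal A$ be the set of restrictions to $[t_n,t_{n+1}]$ of optimal trajectories with exit time $s$ and $(\gamma(t_n),w(t_n))\in j$. Let $P$ be the law on $\mathcal A$ obtained by conditioning $Q^s$ on this cell. For $t\in[t_n,t_{n+1}]$, let $E_t$ be the closure of $\{\gamma(t)\mid\gamma\in\mathcal A\}$. Since $t_{n+1}-t_n=\theta(s-t_n)$ and $s-t\ge(s-t_n)/2$, Lemma~\ref{lem:cone} applies to any two curves of $\mathcal A$ at time $t$. Therefore
\begin{equation}\label{eq:graph}
a(t,x)=s,\qquad |x-x'|\le(1+\delta^{-1})\,|y(x)-y(x')|\qquad\text{for all }x,x'\in E_t .
\end{equation}

\medskip\noindent\emph{Step 2: Quantile curves.}
For $\alpha\in(0,1)$, let
\[
q_\alpha(t)=\inf\{q\mid P(y(\gamma(t))\le q)\ge\alpha\}.
\]
This function is $K_{\max}$-Lipschitz, because every $y\circ\gamma$ is, and $q_\alpha(t)\in y(E_t)$. By \eqref{eq:graph}, there is a unique $\xi_\alpha(t)\in E_t$ with $y(\xi_\alpha(t))=q_\alpha(t)$. If $\alpha$ is uniformly distributed, then $\xi_\alpha(t)$ has the law of $\gamma(t)$ under $P$.

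We claim that $\xi_\alpha$ is admissible for a.e.\ $\alpha$. Suppose first that $P$ is carried by finitely many curves of $\mathcal A$. At each time, $\xi_\alpha$ coincides with one of them. It is continuous, since $q_\alpha$ is continuous and $y$ is injective on each $E_t$. A continuous selection among finitely many Lipschitz curves is Lipschitz, and at almost every time its derivative is that of a curve with which it coincides. Hence $\xi_\alpha$ is admissible.

In general, approximate $P$ weakly by finitely supported measures on $\mathcal A$. For all but countably many $\alpha$, their quantiles converge to $q_\alpha$ at rational times, and hence at all times by the Lipschitz bound. By \eqref{eq:graph}, the associated curves converge to $\xi_\alpha$. The inequalities $|\xi(t')-\xi(t)|\le\int_t^{t'}k(\tau,\xi(\tau))\dd\tau$ for $t<t'$, which characterize admissibility, pass to the limit. This proves the claim.

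\medskip\noindent\emph{Step 3: Assigning curves to agents.}
We construct, by induction on $n$, admissible curves $\hat\gamma_x$ on $[0,t_n]$, where $s=S(x)$, with the following properties. The curve $\hat\gamma_x$ starts at $x$ and $a$ equals $s$ along it. For each $t\le t_n$, the law of $\hat\gamma_x(t)$ under $m_0^s$ is that of $\gamma(t)$ under $Q^s$. There is nothing to do for $n=0$.

Assume this done up to $t_n$, and let $\lambda$ be $m_0^s$ conditioned on $J_n(s,\hat\gamma_x(t_n))=j$. This event has positive probability, so $\lambda$ has no atoms. The law of $\hat\gamma_x(t_n)$ under $\lambda$ is that of $\gamma(t_n)$ under $P$. Order the points $x$ lexicographically according to $(y(\hat\gamma_x(t_n)),x_1,x_2)$, and let $\alpha(x)$ be the $\lambda$-measure of the points preceding $x$. As $\lambda$ has no atoms, $\alpha$ is uniformly distributed, and $q_{\alpha(x)}(t_n)=y(\hat\gamma_x(t_n))$ for $\lambda$-a.e.\ $x$. By \eqref{eq:graph}, $\xi_{\alpha(x)}(t_n)=\hat\gamma_x(t_n)$. We continue $\hat\gamma_x$ by $\xi_{\alpha(x)}$, and Step~2 gives the required properties up to $t_{n+1}$. Conditional laws, quantiles, and ranks depend measurably on $s$, and there are countably many cells, so $\hat\gamma_x$ is measurable in $x$.

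Since $t_n\to s$, the curve $\hat\gamma_x$ extends continuously to $[0,s]$, with $\varphi(t,\hat\gamma_x(t))=s-t$. It thus reaches $\Gamma$ at time $s$. Keeping it at rest afterwards gives an optimal trajectory, and we take $\hat Q=(x\mapsto\hat\gamma_x)_\#m_0$.
\end{proof}

\subsection{A medium that splits trajectories}\label{sec:split}

The next definition describes what our counterexamples need from the control problem.

\begin{definition}\label{def:split}
A \emph{splitting configuration of class $\CC^{1,\omega}$} consists of sets $\Omega,\Gamma$ satisfying (H1) with $\partial\Omega$ smooth, a time-independent speed $k_0\in\CC^{1,\omega}$ with values in $[\frac12,2]$, a probability measure $m_0$ with density in $\CC_c^\infty(\Omega)$, and a countable set $\mathcal F\subset\CC_c^\infty(\R^d)$ of functions vanishing on $\Gamma$, subject to the following condition. Call $Q$ \emph{balanced} if it is optimal for $\OCP(k_0)$, $m_0^Q=m_0$, and
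\[
\int f\dd m_t^Q=0\qquad\text{for all }f\in\mathcal F\text{ and }t\ge0 .
\]
Then a balanced measure exists, and every balanced measure is evenly split.
\end{definition}

For the rest of this section, $d\ge3$, $n=d-1$, and $x=(y,z)\in\R^n\times\R$. Our speeds are built from functions $u=z+\phi$ of class $\CC^1$ with $|\nabla\phi|\le\frac12$. The gradient lines of such a function are graphs over $z$ of slope at most $1$, and solve
\begin{equation}\label{eq:lines}
\frac{\mathrm dy}{\mathrm dz}=\frac{\nabla_y\phi}{1+\partial_z\phi}.
\end{equation}

Fix two closed balls $D^0,D^1\subset(0,1)^n$ whose projections on the second coordinate axis are disjoint. If $q=b+\rho[0,1]^n$ is a cube, we set $D^c_q=b+\rho D^c$, and call $c\in\{0,1\}$ the \emph{color} of this ball. The building block below sorts balls by color. It is the step that requires $n\ge2$.

\begin{lemma}\label{lem:block}
There is $\Phi\in\CC_c^\infty((0,1)^n\times(0,1))$ such that the flow of $\mathrm dY/\mathrm ds=\nabla_Y\Phi(Y,s)$ from $s=0$ to $s=1$ maps $D_q^c$ into the interior of $D^c$, for both colors $c$ and all $2^n$ dyadic cubes $q\subset[0,1]^n$ of side $\frac12$.
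\end{lemma}

\begin{proof}
The $2^{n+1}$ balls $D^c_q$ are pairwise disjoint. Label them by an index $i$. Since $n\ge2$, the space of configurations of finitely many distinct labeled points in $(0,1)^n$ is connected. We can therefore choose smooth paths $b_i:[0,1]\to(0,1)^n$, pairwise distinct at each $s$, such that $b_i(s)$ is the center of the $i$-th ball for $s\le\frac12$ and, for $s$ near $1$, a fixed interior point of the ball $D^c$ of the same color. Take $\rho>0$ such that the balls $b_i(s)+B_{3\rho}$ are disjoint and contained in the cube for each $s$, and contained in the corresponding $D^c$ for $s=1$.

Let $\zeta\in\CC^\infty_c(B_{2\rho})$ equal $1$ on $B_\rho$. Let $\zeta_i\in\CC_c^\infty((0,1)^n)$ have disjoint supports, with $\zeta_i=1$ near the $i$-th ball. For a nonnegative $\beta\in\CC_c^\infty((0,\frac12))$, set
\[
\Phi(Y,s)=-\beta(s)\sum_i\zeta_i(Y)|Y-b_i(0)|^2+\sum_i\zeta(Y-b_i(s))\,\dot b_i(s)\cdot(Y-b_i(s)).
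\]
If $\int\beta$ is large, the first term contracts the $i$-th ball into $b_i(0)+B_\rho$ during $[0,\frac12]$. The second term then translates this small ball along $b_i$.
\end{proof}

We now stack rescaled copies of this block. At scale $r$, regularity $\CC^{1,\omega}$ allows a block of height $\sqrt{r/\omega(r)}$, and these heights are summable over dyadic scales when \eqref{eq:osgood} fails.

\begin{proposition}\label{prop:medium}
Let $d\ge3$ and let $\omega$ be a modulus for which \eqref{eq:osgood} fails. There exist $r\in(0,1)$, $N\in\CC^{1,\omega}$ with values in $[\frac12,2]$, and $u\in\CC^1(\R^d)$ such that $|\nabla u|\le N$, $N=1$ and $u=z$ outside a compact subset of $\{0\le z\le1\}$, and the following holds. Call a Lipschitz curve \emph{calibrated} if $N(\gamma)|\dot\gamma|\le1$ a.e.\ and $u(\gamma(t))-t$ is constant. Let $q_0=[0,r]^n$ and $x=(y,z)\in q_0\times[-1,0]$.
\begin{enumerate}
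\item A calibrated curve with $\gamma(0)=x$ has height less than $1$ for $t<1-z$, and there is $c\in\{0,1\}$ such that, as long as it is defined,
\begin{equation}\label{eq:out}
\gamma(t)=x+t\ee_d+cr\ee_1\qquad\text{for }t\ge1-z .
\end{equation}
\item For each $c\in\{0,1\}$, there is a calibrated curve $\gamma^c_x:\R_+\to\R^d$ from $x$ satisfying \eqref{eq:out}, which is a Borel function of $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $r_j=2^{-j}$, $\varepsilon_j=\sqrt{r_j\omega(r_j)}$, and $\ell_j=r_j/\varepsilon_j$. Since
\[
\ell_j\le2\int_{r_j/2}^{r_j}\frac{\mathrm d\rho}{\sqrt{\rho\,\omega(\rho)}},
\]
the numbers $z_j=\sum_{i\ge j}\ell_i$ are finite and decrease to $0$. We take $r=r_{j_0}$, where $j_0$ is large, so that in particular $z_{j_0}<\frac14$ and $\varepsilon_{j_0}\le1$. We define $u=z+\phi$ in successive layers, with $\phi=0$ wherever it is not specified. Except in Step~2, we take $N=|\nabla u|$.

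\medskip\noindent\emph{Step 1: The cascade, in $0\le z\le\frac14$.}
Extend $\Phi$ to a $\mathbb Z^n$-periodic function of $Y$. For $j\ge j_0$, let
\[
\phi_j(y,z)=r_j\varepsilon_j\,\Phi\Big(\frac y{r_j},\frac{z-z_{j+1}}{\ell_j}\Big)\qquad\text{on }q_0\times[z_{j+1},z_j],
\]
and $\phi_j=0$ elsewhere. These functions are smooth, have disjoint supports, and have $\CC^1$ norms $O(\varepsilon_j)$. Thus $\phi=\sum_{j\ge j_0}\phi_j$ is $\CC^1$, is smooth for $z\ne0$, and satisfies $|\nabla\phi|\le\frac12$ if $j_0$ is large. On the $j$-th slab, the function $N_j=|\nabla(z+\phi_j)|$ is given by
\[
N_j^2=(1+\varepsilon_j^2\,\partial_s\Phi)^2+\varepsilon_j^2\,|\nabla_Y\Phi|^2 .
\]
Since $\ell_j\ge r_j$, the derivatives of $N_j-1$ of orders $i=0,1,2$ are $O(\varepsilon_j^2r_j^{-i})$. In particular,
\[
|\nabla N_j|\le C\omega(r_j),\qquad|\nabla^2N_j|\le C\omega(r_j)/r_j .
\]
By \eqref{eq:interp}, the functions $N_j-1$ are bounded in $\CC^{1,\omega}$. They tend to $0$ in $\CC^1$ and have disjoint supports, so their sum belongs to $\CC^{1,\omega}$.

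In the variables $(Y,s)$ of the $j$-th slab, \eqref{eq:lines} reads
\[
\frac{\mathrm dY}{\mathrm ds}=\frac{\nabla_Y\Phi}{1+\varepsilon_j^2\,\partial_s\Phi}.
\]
Its flow converges uniformly, as $j\to\infty$, to that of Lemma~\ref{lem:block}. For $j_0$ large and all $j\ge j_0$, we therefore have the following. If $q\subset q_0$ is a dyadic cube of side $r_j$ and $q'\subset q$ is one of side $r_{j+1}$, then every gradient line through $D^c_{q'}\times\{z_{j+1}\}$ passes through $D^c_q\times\{z_j\}$.

For $b\in\R^n$, the gradient line through $(b,\frac14)$ is unique on $0<z\le\frac14$, and tends to a point $(F(b),0)$ as $z\to0$. The slope bound makes this convergence uniform, so $F$ is continuous. Moreover, $F(b)=b$ for $b\notin q_0$. We claim that
\begin{equation}\label{eq:onto}
F(D^0_{q_0})\supset q_0\qquad\text{and}\qquad F(D^1_{q_0})\supset q_0 .
\end{equation}
Indeed, let $y\in q_0$, and let $q\subset q_0$ be a dyadic cube of side $r_j$ containing $y$. By the previous paragraph, a gradient line through $D_q^c\times\{z_j\}$ reaches a point $(b_j,\frac14)$ with $b_j\in D^c_{q_0}$. We have $|F(b_j)-y|\le\sqrt n\,r_j+z_j\to0$. As $F(D^c_{q_0})$ is compact, \eqref{eq:onto} follows.

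\medskip\noindent\emph{Step 2: A screen, in $\frac14<z<\frac13$.}
Here $u=z$, and we set $N=1+\beta(z)\eta(y)$. The functions $\beta$ and $\eta$ are smooth and compactly supported, with values in $[0,1]$. We require that $\beta\not\equiv0$ be supported in $(\frac14,\frac13)$, and that the zero set of $\eta$ in $q_0$ be $D^0_{q_0}\cup D^1_{q_0}$.

\medskip\noindent\emph{Step 3: Translation of one color, in $\frac13<z<\frac23$.}
Fix $v_0\in\CC_c^\infty((\frac13,\frac23))$ with integral $1$, and set $v=rv_0$. Let $U(y_1,z)$ be the flow of $v$, that is, $\partial_{y_1}U=v(U)$ and $U(0,z)=z$. Then $\partial_{y_1}U=v(z)\,\partial_zU$, and $U=z$ where $v(z)=0$. Fix $\zeta\in\CC_c^\infty(\R^n)$ equal to $1$ near $D^1+[0,1]\ee_1$ and to $0$ near $D^0$, and set
\[
\phi(y,z)=\zeta(y/r)\,\big(U(y_1,z)-z\big).
\]
This function is smooth and compactly supported. On its support, $U-z=O(r^2)$ and $\nabla(U-z)=O(r)$, so $|\nabla\phi|\le\frac12$ for $j_0$ large. On the open set where $u=U$, equation \eqref{eq:lines} becomes $\mathrm dy/\mathrm dz=v(z)\ee_1$. Hence this layer translates $D^1_{q_0}$ by exactly $r\ee_1$, and leaves every point of $D^0_{q_0}$ fixed.

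\medskip\noindent\emph{Step 4: Two reversed cascades, in $\frac34\le z\le1$.}
For $y\in q_0$ and $c\in\{0,1\}$, set $\phi(y+cr\ee_1,z)=-\phi(y,1-z)$. Then $u(y+cr\ee_1,z)=1-u(y,1-z)$. The estimates on $N$ are those of Step~1, and the gradient lines are translates of the mirror images of those of Step~1. Thus, for $b\in q_0$, the line through $(b+cr\ee_1,\frac34)$ arrives at $(F(b)+cr\ee_1,1)$.

\medskip\noindent\emph{Step 5: Conclusion.}
If $N(\gamma)|\dot\gamma|\le1$, then $\frac{\mathrm d}{\mathrm dt}u(\gamma)\le|\nabla u(\gamma)|/N(\gamma)\le1$. Calibrated curves are therefore exactly the gradient lines of $u$, parametrized by $u$, which avoid the open set $\{N>|\nabla u|\}$ created in Step~2.

Such a curve from $x$ goes vertically to $(y,0)$ and then reaches some $(b,\frac14)$ with $F(b)=y$. In particular, $b\in q_0$. It can cross the screen if and only if $b\in D^c_{q_0}$ for some $c$. In that case, by Steps~3 and~4, it arrives at $(y+cr\ee_1,1)$. It does so at time $1-z$, because $u=1$ there, and then continues vertically. This proves (a). For (b), take $b$ to be the lexicographically smallest point of the compact set $F^{-1}(y)\cap D^c_{q_0}$, which is nonempty by \eqref{eq:onto}.
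\end{proof}

\begin{corollary}\label{cor:free}
If $d\ge3$ and \eqref{eq:osgood} fails, there is a splitting configuration of class $\CC^{1,\omega}$ with $\Omega$ convex and $\Gamma=\partial\Omega$.
\end{corollary}

\begin{proof}
Let $k_0=1/N$, and let $m_0$ have a smooth density supported in $(0,r)^n\times(-1,0)$. Let $\Omega$ be a smooth bounded convex domain which coincides with $\{z<4\}$ in $B_R$, where $R=\sqrt d+11$. From a point $x$ in the support of $m_0$, the curves $\gamma_x^c$ reach $\partial\Omega$ at time $4-u(x)\le5$. Up to time $5$, any admissible curve from $x$ stays in $B_R$, and $u$ increases along it at rate at most $1$. Hence the optimal trajectories from $x$ are exactly the calibrated curves that reach height $4$, stopped there.

Let $\mathcal F$ consist of the functions $f=h-h(\cdot-r\ee_1)$, where $h$ ranges over a countable, uniformly dense subset of $\CC_c^\infty((0,r)^n\times(2,3))$. Let $Q$ be optimal with initial law $m_0$, and let $P(x)$ be the $Q_x$-probability that $c=1$ in \eqref{eq:out}. By Proposition~\ref{prop:medium}(a),
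\[
\int f\dd m^Q_t=\int h(x+t\ee_d)\,(1-2P(x))\dd m_0(x).
\]
If $Q$ is balanced, taking $t=3$ gives $P=\frac12$ $m_0$-a.e., so $Q$ is evenly split. Conversely, $P=\frac12$ makes $Q$ balanced, and such a $Q$ exists by Proposition~\ref{prop:medium}(b).
\end{proof}

\subsection{Splitting at a wall}

A wall can create a fork even when the speed is constant. Before the fork, however, it merges trajectories and erases one coordinate of the initial position. We show that any regularity below $\CC^{1,1}$ allows that coordinate to be recorded beforehand in the fine digits of another one.

\begin{proposition}\label{prop:wall}
If $d\ge3$ and $\omega(\rho)/\rho\to+\infty$ as $\rho\to0$, there is a splitting configuration of class $\CC^{1,\omega}$.
\end{proposition}

\begin{proof}
\emph{Step 1: The wall.}
Write $x=(p,x')\in\R^2\times\R^{d-2}$, and let $\Sigma=\{p\mid p_2\ge-p_1^2\}$. For $l\in[0,1]$, let $b_0(l)=(l,0)$, and let $b_1(l)$ be the point of $\partial\Sigma$ at arc length $l$ to the right of the origin. For now, we work in $\Sigma\times\R^{d-2}$, with target $\{b_0(1),b_1(1)\}\times\R^{d-2}$. Let $-u_0$ be the intrinsic distance to this target, which depends only on $p$.

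Let $O=\{p\mid p_1<0,\ -p_1^2<p_2<0\}$. From $p\in\bar O$, the shortest path in $\Sigma$ to $b_c(1)$ is the taut string: it follows a tangent segment to the parabola, then the parabola up to the origin, and then the branch $b_c$. The two paths have the same length. The function $u_0$ is smooth in $O$, with $|\nabla u_0|=1$.

Fix $\bar p\in O$. Interpolating between $u_0$ and its first-order Taylor polynomial in a small disk, we find $\phi_0\in\CC_c^\infty(O)$ with $|\nabla\phi_0|\le\frac12$ such that $u_0+\phi_0$ is affine near $\bar p$, with unit gradient. Take orthonormal coordinates $(y_1,z)$ in the plane, centered at $\bar p$, and $r\in(0,\frac14)$, such that
\[
u_0+\phi_0=z-\tau_0\qquad\text{for }|y_1|,|z|\le3r,
\]
where $\tau_0=-u_0(\bar p)>1$. Set $y=(y_1,x')\in\R^n$, so that $y_2$ is the first coordinate of $x'$. Let $m_0$ have a smooth density supported in $\{|y|<r,\ -r<z<0\}$, and let $\lambda$ be its marginal in $y$.

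\medskip\noindent\emph{Step 2: Recording $y_1$ in $y_2$.}
Let $I_1<I_2<\cdots$ be disjoint open intervals in $(0,r/2)$, and let $\delta_j=2^{-j}$. Choose a nonnegative $\beta_j\in\CC_c^\infty(I_j)$ whose integral is so large that the flow of $\vartheta'=-\beta_j\sin\vartheta$ across $I_j$ maps $[-\pi+\delta_j,\pi-\delta_j]$ into $(-\delta_j,\delta_j)$. Let $\eta\in\CC_c^\infty(B_{3r})$ equal $1$ on $B_{2r}$. For $\rho_j\in(0,1)$, set
\[
\vartheta_j(y)=\frac{y_2}{\rho_j}-y_1,\qquad\phi_j(y,z)=\rho_j^2\,\beta_j(z)\,\eta(y)\cos\vartheta_j(y),\qquad N_j=|\nabla(z+\phi_j)| .
\]
Let $G_j$ be the diffeomorphism of $\R^n$ obtained by solving \eqref{eq:lines} with $\phi=\phi_1+\dots+\phi_j$ from $z=0$ to $z=r$, and let $G_0$ be the identity. We choose $\rho_j$ inductively, so small that:
\begin{enumerate}[label=(\roman*)]
\item the $\CC^1$ norm of $\phi_j$ and $\|N_j-1\|_{1,\omega}$ are at most $\delta_j$;
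\item $\sup|G_j-G_{j-1}|\le\delta_j\min\{\rho_i,1/\Lip(G_i^{-1})\}$ for all $1\le i<j$;
\item $\vartheta_j(G_j(y))$ is within $\delta_j$ of $2\pi\mathbb Z$, except on a set of $\lambda$-measure at most $\delta_j$.
\end{enumerate}
Let us check that this is possible. Up to constants that depend on $j$ but not on $\rho_j$, we have $\nabla\phi_j=O(\rho_j)$, which gives (ii) and the first part of (i). From $N_j^2=(1+\partial_z\phi_j)^2+|\nabla_y\phi_j|^2$, the derivatives of $N_j-1$ of orders $i=0,1,2$ are $O(\rho_j^{2-i})$. By \eqref{eq:interp}, $\|N_j-1\|_{1,\omega}=O(\rho_j/\omega(\rho_j))$, which tends to $0$ with $\rho_j$.

For (iii), note that lines starting in $B_r$ stay in $B_{2r}$. Along them, in $I_j$, the phase satisfies $\vartheta_j'=-\beta_j\sin\vartheta_j+O(\rho_j^2)$. For small $\rho_j$, the final phase is thus within $\delta_j$ of $2\pi\mathbb Z$, unless the initial phase is within $\delta_j$ of $\pi+2\pi\mathbb Z$. The measure $(G_{j-1})_\#\lambda$ is absolutely continuous, so the initial phase equidistributes modulo $2\pi$ as $\rho_j\to0$, by the Riemann--Lebesgue lemma. The measure of the exceptional set therefore tends to $\delta_j/\pi$.

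By (ii), $G_j$ converges uniformly to a map $G$, and
\[
\sup|G-G_i|\le\delta_i\min\{\rho_i,1/\Lip(G_i^{-1})\}.
\]
If $G(y)=G(\tilde y)$, then $|y-\tilde y|\le2\delta_i$ for all $i$, so $G$ is injective. Also, $|\vartheta_i\circ G-\vartheta_i\circ G_i|\le2\delta_i$. By (iii) and the Borel--Cantelli lemma, for $\lambda$-a.e.\ $y$, the point $Y=G(y)$ satisfies
\[
Y_2/\rho_j\longrightarrow Y_1\pmod{2\pi}.
\]
Since $|Y_1|<2r$, the value of $Y_2$ determines $Y_1$. Consequently, the map $H$ formed by the last $d-2$ components of $G$ is injective on a Borel set of full $\lambda$-measure.

\medskip\noindent\emph{Step 3: Optimal trajectories.}
Let $u=u_0+\sum_{j\ge0}\phi_j$. Set $N=|\nabla u|$ in $O\times\R^{d-2}$, $N=1$ elsewhere, and $k_0=1/N$. By (i), $k_0\in\CC^{1,\omega}$, and it takes values in $[\frac12,2]$. The function $u$ vanishes on the target and increases at rate at most $1$ along admissible curves.

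Consider an admissible curve from a point $(y,z)$ in the support of $m_0$ along which this rate equals $1$. In $O\times\R^{d-2}$, it is a gradient line of $u$, so it passes through $(G(y),r)$. It cannot return to the supports of the $\phi_j$, $j\ge1$, since $u<r-\tau_0$ there. Hence $x'=H(y)$ from then on. As $u$ is bounded above, the line leaves $O\times\R^{d-2}$ in finite time, and it does so along a tangent segment to the wall. From that point, a curve along which the rate is $1$ is a shortest path to the target, so it follows the wall and then one of the two branches. Both choices are possible.

Thus there are exactly two optimal trajectories from $(y,z)$. Their exit time is $\tau_0-z$, and their position is
\begin{equation}\label{eq:branch}
\big(b_c(l),H(y)\big)\qquad\text{when }l=1+t+z-\tau_0\in[0,1].
\end{equation}
At earlier times they lie in $\{p_1\le0\}$. Up to time $\tau_0+r$, admissible curves from the support of $m_0$ stay in a compact subset of some ball $B_R$. Choose a smooth, bounded, connected domain $\Omega$ whose closure coincides with $\Sigma\times\R^{d-2}$ in $B_R$, and let $\Gamma$ be the part of the target in $\bar\Omega$. This does not change these optimal trajectories.

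\medskip\noindent\emph{Step 4: Test functions.}
Let $h$ range over a countable, uniformly dense subset of $\CC_c^\infty((0,1)\times\R^{d-2})$. The two branches meet only at the origin. We can thus choose $f\in\CC_c^\infty(\R^d)$, vanishing on $\Gamma$ and on $\{p_1\le0\}$, with $f(b_c(l),x')=(-1)^ch(l,x')$. These functions form $\mathcal F$. Let $Q$ be optimal with initial law $m_0$, and let $P(x)$ be the $Q_x$-probability of the branch $b_1$. By \eqref{eq:branch},
\[
\int f\dd m_t^Q=\int h\big(1+t+z-\tau_0,H(y)\big)\,(1-2P(y,z))\dd m_0(y,z).
\]
The choice $P=\frac12$ gives a balanced measure. Conversely, if $Q$ is balanced, taking $t=\tau_0-\frac12$ shows that the image of the signed measure $(1-2P)m_0$ under $(y,z)\mapsto(z,H(y))$ vanishes. This map is injective on a Borel set of full measure, so $P=\frac12$ $m_0$-a.e.
\end{proof}

\section{Pure equilibria}\label{sec:mfg}

We return to the game, beginning with the planar case.

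\begin{theorem}\label{thm:plane}
Let $d=2$, let $\MFG(K)$ satisfy \textup{(H1)} and \textup{(H3)}, and let $m_0$ be absolutely continuous. For every equilibrium $Q$ with initial condition $m_0$, there is a pure equilibrium $\hat Q$ with $m_t^{\hat Q}=m_t^Q$ for all $t\ge0$. In particular, a pure equilibrium exists.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:plane} with $k(t,x)=K(m^Q_t,x)$. The measure $\hat Q$ is optimal for $\OCP(k)$ and generates the same speed $k$.
\end{proof}

For the negative results, we need an interaction that forces the crowd to be balanced. The proof below is a perturbative form of the monotonicity argument of Lasry and Lions \cite{LL}. It requires no stability of optimal trajectories.

\begin{lemma}\label{lem:force}
Take a splitting configuration of class $\CC^{1,\omega}$. For every small enough $\epsilon>0$, there is a smooth, symmetric, positive semidefinite kernel $\chi:\R^d\times\R^d\to[0,2\epsilon]$ such that
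\begin{equation}\label{eq:K}
K(\mu,x)=(1+\epsilon)\,k_0(x)\Big(1-\int\chi(x,x')\dd\mu(x')\Big)
\end{equation}
satisfies \textup{(H3)} and \textup{(H5$_\omega$)}, and the equilibria of $\MFG(K)$ with initial condition $m_0$ are exactly the balanced measures.
\end{lemma}

\begin{proof}
Let $\varphi_0$ be the value function of $\OCP(k_0)$, which does not depend on time, and let $T_0=2\sup\varphi_0$. Take $\epsilon<\frac12$ with $2\epsilon T_0<1$. Write $\mathcal F=\{f_1,f_2,\dots\}$, and multiply each $f_i$ by a positive constant so that $\|f_i\|_{\CC^i}^2\le2^{-i}\epsilon$. Set
\[
\chi(x,x')=\frac1{1+\epsilon}\Big(\epsilon+\sum_if_i(x)f_i(x')\Big).
\]
This kernel has the stated properties, and $K(\mu,x)=k_0(x)\big(1-\sum_if_i(x)\int f_i\dd\mu\big)$ satisfies (H3) and (H5$_\omega$). A balanced measure generates the speed $k_0$, so it is an equilibrium.

Conversely, let $Q$ be an equilibrium, with value function $\varphi$. Set
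\[
c_i(t)=\int f_i\dd m^Q_t,\qquad W_t=\sum_ic_i(t)f_i,\qquad E(t)=\sum_ic_i(t)^2=\int W_t\dd m_t^Q .
\]
The speed is $k_0(1-W_t)$. We have $|W_t|\le\epsilon$ and $W_t=0$ on $\Gamma$, and all exit times are at most $T_0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:W}
|W_t|\le\sqrt{\epsilon E(t)},\qquad|\nabla W_t|\le\sqrt{\epsilon E(t)} .
\end{equation}

An optimal trajectory $\gamma$ for this speed becomes admissible for $\OCP(k_0)$ when it is parametrized by $\int_0^t(1-W_\tau(\gamma(\tau)))\dd\tau$. Hence $\varphi_0(\gamma(0))\le\varphi(0,\gamma(0))-\int_0^{T_0}W_t(\gamma(t))\dd t$. Integrating with respect to $Q$ gives
\begin{equation}\label{eq:lower}
\int_0^{T_0}E(t)\dd t\le\int\big(\varphi(0,x)-\varphi_0(x)\big)\dd m_0(x).
\end{equation}

Now let $\gamma$ be optimal for $\OCP(k_0)$ from $x$, and solve $\dot\sigma=1-W_t(\gamma(\sigma))$ with $\sigma(0)=0$. The curve $\gamma\circ\sigma$ is admissible for the speed $k_0(1-W_t)$. It reaches $\Gamma$ when $\sigma=\varphi_0(x)$, which happens by time $T_0$. For $t\le T_0$, we have $|\sigma(t)-t|\le\int_0^{T_0}\sqrt{\epsilon E}$. Since $\gamma$ is $2$-Lipschitz, \eqref{eq:W} yields
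\[
\varphi(0,x)-\varphi_0(x)\le\int_0^{T_0}W_t(\gamma(\sigma(t)))\dd t
\le\int_0^{T_0}W_t(\gamma(t))\dd t+2\Big(\int_0^{T_0}\sqrt{\epsilon E(t)}\dd t\Big)^2 .
\]
Integrate this inequality with respect to a balanced measure. The first term on the right disappears, and \eqref{eq:lower} gives
\[
\int_0^{T_0}E(t)\dd t\le2\epsilon T_0\int_0^{T_0}E(t)\dd t .
\]
The continuous functions $c_i$ therefore vanish on $[0,T_0]$. They also vanish afterwards, when all agents are in $\Gamma$. So the speed is $k_0$ and $Q$ is balanced.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:threshold}
Let $d\ge3$ and let $\omega$ be a modulus. Consider the class of games $\MFG(K)$ satisfying \textup{(H1)}, \textup{(H3)}, and \textup{(H5$_\omega$)}, with $\Gamma=\partial\Omega$ and an absolutely continuous initial condition. The following assertions are equivalent.
\begin{enumerate}
\item $\displaystyle\int_0^1\frac{\mathrm dr}{\sqrt{r\,\omega(r)}}=+\infty$.
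\item Every equilibrium of every game in this class is pure.
\item Every game in this class has a pure equilibrium.
\end{enumerate}
If they fail, the class contains a game all of whose equilibria are evenly split. In this game, $\Omega$ is smooth and convex, the initial density is smooth, and $K$ has the form \eqref{eq:K} with $\epsilon$ arbitrarily small.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:unique}, applied with $k(t,x)=K(m_t^Q,x)$, shows that (a) implies (b). Since equilibria exist, (b) implies (c). If (a) fails, Corollary~\ref{cor:free} and Lemma~\ref{lem:force} provide the announced game, so (c) fails.
\end{proof}

With state constraints, no modulus weaker than the Lipschitz one is sufficient.

\begin{theorem}\label{thm:wall}
Let $d\ge3$ and let $\omega$ be a modulus with $\omega(r)/r\to+\infty$ as $r\to0$. There is a game $\MFG(K)$ satisfying \textup{(H1)}, \textup{(H3)}, and \textup{(H5$_\omega$)} all of whose equilibria are evenly split, and which therefore has no pure equilibrium. Its domain and initial density are smooth, and $K$ has the form \eqref{eq:K} with $\epsilon$ arbitrarily small.
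\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:force} to the configuration of Proposition~\ref{prop:wall}.
\end{proof}

\begin{remark}
In both examples, every optimal trajectory follows the feedback of Proposition~\ref{prop:known}(d). Sending all agents along the branch $c=0$, or all along $c=1$, gives two further solutions of the continuity equation with the equilibrium velocity field $-k_0\widehat{\nabla\varphi}$ and the same smooth initial density. Thus the value function in the MFG system of \cite{SM} does not by itself determine the motion of the crowd.
\end{remark}

\begin{remark}
The kernel in \eqref{eq:K} is adapted to the example and is not a convolution kernel. We do not claim that the absence of pure equilibria persists under perturbations of the data.
\end{remark}

\section{The Monge problem for nonsmooth metrics}\label{sec:monge}

By a \emph{$\CC^{1,\omega}$ metric} we mean a uniformly elliptic Riemannian metric $g$ on $\R^d$ with coefficients in $\CC^{1,\omega}$. We denote its distance by $\mathbf d_g$, and consider optimal transport with cost $\mathbf d_g^2$.

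\begin{theorem}\label{thm:monge}
Let $d\ge3$ and let $\omega$ be a modulus.
\begin{enumerate}
\item Suppose that \eqref{eq:osgood} holds. For every $\CC^{1,\omega}$ metric and all compactly supported $\mu,\nu\in\mathcal P(\R^d)$ with $\mu$ absolutely continuous, the optimal plan is unique and is induced by a map.
\item Suppose that \eqref{eq:osgood} fails. There are a conformally flat $\CC^{1,\omega}$ metric, Euclidean outside a compact set, and two rectangular boxes, such that the optimal plan between their uniform probability measures is unique and splits almost every point into two halves. In particular, there is no optimal map.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we follow McCann's argument \cite{McC}. By Kantorovich duality \cite[Chapter~1]{San}, there is a continuous function $\psi^*$ on the support of $\nu$ such that every optimal plan is concentrated on pairs $(x,x')$ realizing the minimum in
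\[
\psi(x)=\min_{x'}\big\{\tfrac12\mathbf d_g(x,x')^2-\psi^*(x')\big\}.
\]
The function $\psi$ is locally Lipschitz on $\R^d$, hence differentiable $\mu$-a.e. Take such a pair with $\psi$ differentiable at $x$, and a minimizing geodesic $\gamma:[0,1]\to\R^d$ from $x$ to $x'$. Since $g$ is $\CC^1$, $\gamma$ is $\CC^2$ and solves the geodesic equation.

The energy of $t\mapsto\gamma(t)+(1-t)v$ is a $\CC^1$ function of $v$, with gradient $-g(x)\dot\gamma(0)$ at $v=0$. It is at least $\psi(x+v)+\psi^*(x')$, with equality at $v=0$. Hence $\dot\gamma(0)=-g(x)^{-1}\nabla\psi(x)$. The Christoffel symbols are bounded and have modulus of continuity $C\omega$. For two geodesics with these initial data, Lemma~\ref{lem:osgood} thus applies to $X=|\gamma-\tilde\gamma|$ and $Y=|\dot\gamma-\dot{\tilde\gamma}|$. So $x'$ is a function of $x$, the same for all optimal plans.

For (b), take $N$, $u$, and $q_0$ from Proposition~\ref{prop:medium}, and let $g=N^2\,\mathrm{Id}$. Let $\mu$ be uniform on $q_0\times[-1,0]$, and $\nu$ be uniform on $(q_0\cup(q_0+r\ee_1))\times[2,3]$. The function $u$ is $1$-Lipschitz for $\mathbf d_g$ and equals $z$ on both boxes. Therefore every plan $\Pi$ satisfies
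\[
\int\mathbf d_g(x,x')^2\dd\Pi\ge\Big(\int\big(u(x')-u(x)\big)\dd\Pi\Big)^2=9,
\]
with equality if and only if $\mathbf d_g(x,x')=u(x')-u(x)=3$ holds $\Pi$-a.e. By Proposition~\ref{prop:medium}(b), equality is attained by sending $x$ to each of $x+3\ee_d$ and $x+3\ee_d+r\ee_1$ with probability $\frac12$.

If $\Pi$ is any optimal plan, then, for $\Pi$-a.e.\ $(x,x')$, a unit-speed minimizing geodesic from $x$ to $x'$ is calibrated. By Proposition~\ref{prop:medium}(a), $x'$ is one of these two points. The two translates of the first box have disjoint interiors, so the constraint that the second marginal be $\nu$ forces both probabilities to equal $\frac12$ for $\mu$-a.e.\ $x$.
\end{proof}

\end{document}
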